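# Deciding between consensus and clustering in dynamical distribution networks with arbitrary flow constraints is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distribution networks of Wei and van der Schaft, in which the edge flows are set by proportional-integral controllers saturated to given intervals. It is known that linear programming decides whether all trajectories of such a network reach consensus. We prove that it is PSPACE-hard to decide whether one given trajectory does. This holds for standard quadratic Hamiltonians, unit gains, no in/outflows and zero initial state, so that the only data are a graph and its integer constraint intervals, written in binary. The hard instances converge either to consensus or to two clusters more than one unit apart. For networks that always reach consensus, approximating the peak storage at a vertex within an additive error of 1/3 is still PSPACE-hard.

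## I. INTRODUCTION

A dynamical distribution network stores a commodity at the vertices of a directed graph and moves it along the edges. Each flow is set by a proportional-integral (PI) controller, which measures the storage difference across its edge and is saturated to a prescribed interval. The question studied here is how much of the limit behavior can be read off from the graph and the intervals.

Wei and van der Schaft [1], extending [2], gave conditions for consensus and clustering on a cycle, and a sufficient condition for consensus on general graphs. They asked for necessary and sufficient conditions under which an arbitrary network reaches consensus or clustering. In [3] they proved that *all* trajectories reach consensus if and only if an interior point condition holds, and observed that a network with no admissible circulation is unstable. For the networks in between, the outcome can depend on the initial state. One might hope to find it from a static optimization problem, as is possible in the related model of [4].

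We show that no polynomial-time criterion settles the remaining case, unless P = PSPACE. This is so even for the trajectory that starts in perfect balance with all controller states zero, and for networks that satisfy the interior point condition once a single leaf is removed. The interval endpoints in our instances are exponentially large integers with polynomially many digits.

Hardness is known for other saturated systems, such as discrete-time saturated linear systems [5] and symmetric continuous-time Hopfield nets [6]. The latter are the closest precedent, since they also have a Lyapunov function. In those results the computation is written into a weight matrix. Here the matrix is an incidence matrix, all gains equal one, and the Lyapunov function is convex.

Section II collects definitions and known results. Section III starts from the mechanical interpretation of systems on graphs [7] and shows that the network can follow a system of elastically colliding particles, with an error only quadratic in time. Section IV makes these particles compute. Computing by collisions goes back to Fredkin and Toffoli [8] (see also [9]), but our particles move on a line and have a convex configuration space, so different gates are needed. Section V turns a simulation of finite duration into a statement about $t\to\infty$ and proves the main theorem. Section VI concludes.

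## II. Preliminaries and notations

Graphs are directed, without self-loops. Parallel edges are allowed, as in [1]. The column of the incidence matrix $B$ belonging to an edge $i\to j$ has entry $-1$ in row $i$ and $+1$ in row $j$. A *circulation* is an element of $\ker B$. We write $\mathbf 1$ for the all-ones vector, and $\operatorname{sat}(x;a,b)=\min(\max(x,a),b)$ componentwise.

A *network* is a weakly connected graph with intervals $[u_e^-,u_e^+]$, where $u^-_e<u^+_e$. With standard quadratic Hamiltonians and no in/outflows, the closed-loop system of [1] is

$$
\dot x=B\operatorname{sat}(-B^Tx-x_c\,;u^-,u^+),\qquad \dot x_c=B^Tx. \tag{1}
$$

Its right-hand side is globally Lipschitz. A trajectory reaches *consensus* if $x(t)$ converges to a multiple of $\mathbf 1$, and a *clustering* if $x(t)$ converges to any other vector. The *trajectory from rest* is the one with $x(0)=0$ and $x_c(0)=0$.

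The *interior point condition* asks for a circulation in $[u^-,u^+]$ that lies strictly inside the intervals on the edges of some spanning tree. It can be checked by linear programming. By [3, Theorem 8] it holds if and only if all trajectories reach consensus.

From complexity theory we use the following fact.

**Lemma 1** ([11], [12]). *Every language in PSPACE is decided by a deterministic polynomial-space Turing machine in which every configuration has at most one predecessor.*

## III. The network model as a system of colliding particles

We begin with the simplest network whose outcome depends on the initial state.

**Example 3.1.** Take one edge $1\to2$ with interval $[0,1]$, and let $x(0)=0$. If $x_c(0)\ge0$, nothing moves. If $x_c(0)<0$, some of the commodity passes to vertex 2 and cannot return, so consensus is lost.

An edge of this kind will record the result of a computation. To describe the rest of the network we change variables.

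Fix $0<\varepsilon\le 1/100$. Give each vertex a *position* $p_i$ and a *velocity* $v_i$. Give each edge $e=(i\to j)$ a *clearance* $c_e\in\mathbb R$ and a *capacity* $0<k_e\le1/\varepsilon$. With a prime denoting $d/d\tau$, consider

$$
v'=Bf,\qquad p'=v+\varepsilon^2v',\qquad f_e=\operatorname{sat}(\varepsilon^{-4}s_e;0,k_e),\qquad s_e=p_i-p_j-c_e. \tag{2}
$$

An edge is *idle* if $s_e\le0$ and *saturated* if $s_e\ge\varepsilon^4k_e$. The sum $\mathbf 1^Tv$ is constant, and if it vanishes then $\mathbf 1^Tp$ is constant too.

**Lemma 2.** *Let $(p,v)$ solve (2) with $v(0)=0$ and $Bs(0)=0$. For $M>0$ put*

$$
u^-=-M\varepsilon^{-2}s(0),\qquad u^+=u^-+M\varepsilon^2k .
$$

*Then the trajectory of (1) from rest has $x(t)=Mv(\varepsilon^2t)$.*

*Proof.* Define $x$ by this formula, and let $x_c(t)=-B^Tx(t)-u^--M\varepsilon^{-2}s(\varepsilon^2t)$. Both vanish at $t=0$. From $s'=-B^T(v+\varepsilon^2v')$ we get $\dot x_c=B^Tx$. The saturation in (1) equals $u^-+M\varepsilon^2f$. Since $Bu^-=0$, its image under $B$ is $M\varepsilon^2v'=\dot x$. ∎

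In these variables the Lyapunov function of [1] takes the form

$$
V=\tfrac12\|v\|^2+\sum_eS_e(s_e),\qquad S_e(s)=\int_0^s\operatorname{sat}(\varepsilon^{-4}r;0,k_e)\,dr ,
$$

and differentiation gives

$$
V'=-\varepsilon^2\|v'\|^2. \tag{3}
$$

We have $S_e\ge0$ and

$$
S_e(s_e)\ge k_e\big(s_e-\tfrac12\varepsilon^4k_e\big),\qquad\text{hence}\qquad s_e\le S_e(s_e)/k_e+1. \tag{4}
$$

The first inequality is an equality on saturated edges. The next lemma is due to [2], and we include its short proof.

**Lemma 3.** *On a strongly connected graph, all velocities in (2) converge to their initial average.*

*Proof.* By (3) and (4), $v$ is bounded and $s$ is bounded above. Every edge lies on a directed cycle, along which $\sum s_e$ is constant, so $s$ is bounded. By LaSalle's principle, $v'=0$ on the limit set of $(v,s)$. On that set $s'=-B^Tv$ is constant along trajectories, and boundedness forces $B^Tv=0$. Conservation of $\mathbf 1^Tv$ gives the claim. ∎

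An edge of large capacity acts as an almost elastic contact.

**Lemma 4.** *Consider (2) on a single edge $i\to j$ of capacity $1/\varepsilon$. Put $\delta=v_i-v_j$, and let $\theta$ be the first positive zero of $s$.*

*(a) If $s(0)=0$ and $\delta(0)=\delta_0\in[1,3]$, then $\theta\le4\varepsilon$, $0\le s\le12\varepsilon$ on $[0,\theta]$, and $|\delta(\theta)+\delta_0|\le4\varepsilon$.*

*(b) If $s(0)=\varepsilon$ and $\delta(0)=0$, then $\theta\le\varepsilon$, $0\le s\le\varepsilon$ on $[0,\theta]$, and $|\delta(\theta)+2|\le2\varepsilon$.*

*In both cases the edge is idle after time $\theta$.*

*Proof.* The equations are $\delta'=-2f$ and $s'=\delta-2\varepsilon^2f$.

(a) The function $\delta^2/4+S(s)$ has derivative $-2\varepsilon^2f^2\in[\varepsilon\delta',0]$. Hence $|\delta|\le\delta_0$ and

$$
4S(s)\ge(\delta_0-\delta)(\delta_0+\delta-4\varepsilon). \tag{5}
$$

While $s\ge\varepsilon^3$ we have $\delta'=-2/\varepsilon$, so this lasts at most $3\varepsilon$ in total.

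In the layer $0\le s\le\varepsilon^3$ we have $4S\le2\varepsilon^2$, so (5) forces $|\delta|>1/2$. There $s'$ has the sign of $\delta$, and $|s'|>1/3$. As $\delta$ is nonincreasing, the layer is crossed once upwards and once downwards, in total time at most $6\varepsilon^3$.

Thus $\theta\le4\varepsilon$ and $\delta(\theta)<-1/2$. At time $\theta$, (5) gives $0\le\delta_0+\delta(\theta)\le4\varepsilon$. The bound on $s$ follows from $s'\le3$.

(b) While the edge is saturated, $\delta=-2\tau/\varepsilon$ and $s=\varepsilon-\tau^2/\varepsilon-2\varepsilon\tau$. At $\tau=\varepsilon-\varepsilon^2$ this gives $s=\varepsilon^3$ and $\delta=-2+2\varepsilon$. Crossing the layer takes time at most $\varepsilon^3$ and lowers $\delta$ by at most $2\varepsilon^2$.

The last assertion follows from $\delta(\theta)<0$. ∎

Now consider a graph with integer clearances. Let $P(\tau)$, $\tau\ge0$, be a continuous vector of positions. Assume that $P(0)$ is integer and that every $P_i$ has constant slope $+1$ or $-1$ between consecutive integer times. The *slack* of $e=(i\to j)$ is $\sigma_e=c_e-P_i+P_j$, and $e$ is *tight* when $\sigma_e=0$. We call $P$ an *elastic motion* if all slacks are nonnegative and the following hold at every integer time $l\ge0$.

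- The tight edges are vertex-disjoint. For $l=0$ they cover all vertices.
- On a tight edge $i\to j$, the slopes of $(P_i,P_j)$ are $(-1,+1)$ just after $l$. If $l\ge1$, they are $(+1,-1)$ just before $l$.
- Vertices on no tight edge keep their slopes.

A collision exchanges the errors of two particles without amplifying them. This yields the following estimate.

**Lemma 5.** *Let $P$ be an elastic motion, and let $T$ be a positive integer with $2000\,T^2\varepsilon\le1$. Give every edge capacity $1/\varepsilon$. Let $v(0)=0$, and obtain $p(0)$ from $P(0)$ by moving the tail of each initially tight edge by $\varepsilon/2$ and its head by $-\varepsilon/2$. Then $\|p-P\|_\infty\le1/100$ on $[0,T]$. Moreover, $\|v-P'\|_\infty\le1/100$ at all times in $[0,T]$ at distance at least $1/4$ from the integers.*

*Proof.* We treat the windows $[0,\frac12]$ and $[l-\frac12,l+\frac12]$, $1\le l\le T$, in turn. An edge that is not tight at the integer time of a window has slack at least $1$ at that time, and hence at least $1/2$ throughout the window. We solve (2) on the window with these edges deleted. The solution will stay within $1/100$ of $P$. The deleted edges are then idle along it, so by uniqueness it is the true solution.

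Let $\pi_l$ and $\eta_l$ be the position and velocity errors at time $l-\frac12$, in the maximum norm. On the first window, Lemma 4(b) gives $|s_e+\sigma_e|\le3\varepsilon$ on each remaining edge, while the sum of its two positions is exact. So the position error is at most $2\varepsilon$ there, and $\eta_1\le\varepsilon$.

Suppose that $\pi_l\le5l^2\varepsilon$ and $\eta_l\le2l\varepsilon$. Let $\ell_i$ be the affine function with value $p_i$ and slope $v_i$ at time $l-\frac12$. On the window it is within $\pi_l+\eta_l$ of the corresponding affine continuation of $P_i$. A vertex on no tight edge follows $\ell_i$. For a tight edge $i\to j$ with clearance $c$, put

$$
\tilde p_i=\min(\ell_i,\ell_j+c),\qquad \tilde p_j=\max(\ell_j,\ell_i-c).
$$

The same formulas produce $P_i,P_j$ from their affine continuations. Hence $\tilde p_i,\tilde p_j$ are within $\pi_l+\eta_l$ of $P_i,P_j$.

The function $\ell_i-\ell_j-c$ has slope $\delta_0\in[1,3]$ and vanishes at a time $\tau_*$ within $1/100$ of $l$. Thus $\tilde s:=\tilde p_i-\tilde p_j-c=-\delta_0|\tau-\tau_*|$, and $s=\tilde s$ before $\tau_*$. By Lemma 4(a), $|s-\tilde s|\le24\varepsilon$ during the contact. Afterwards, with $\delta_1$ the outgoing value of $\delta$,

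$$
|s-\tilde s|=|(\delta_0+\delta_1)(\tau-\tau_*-\theta)+\delta_0\theta|\le16\varepsilon .
$$

Also $p_i+p_j=\tilde p_i+\tilde p_j$. The position error on the whole window is therefore at most

$$
\pi_l+\eta_l+12\varepsilon\le5(l+1)^2\varepsilon\le1/100 .
$$

The two velocities are exchanged up to an error $2\varepsilon$, so $\eta_{l+1}\le2(l+1)\varepsilon$. This completes the induction. All contacts take place at distance less than $1/4$ from the integers, which gives the last assertion. ∎

## IV. Computation with elastic collisions

We first describe a small programming language and then realize it by an elastic motion. A *program* is a finite list of instructions acting on $N$ integer registers. There are three kinds of instruction.

1. *Addition* of a constant to one register.
2. A *swap* of two registers.
3. An *exchange* between two disjoint pairs of registers, defined when each pair holds two different values. It swaps the smaller value of the first pair with the smaller value of the second, and likewise the two larger values.

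An exchange is its own inverse, so every program has an inverse program.

**Example 4.1.** Let $\alpha,\beta\in\{-1,1\}$ and $\gamma=\min(\alpha,\beta)$. With a bar separating the two pairs, an exchange acts as follows:

$$
(\beta,-\beta\mid2,-2)\mapsto(2\beta,-2\beta\mid1,-1), \tag{6}
$$

$$
(2\beta,2-2\beta\mid1,-1)\mapsto(\beta,-\beta\mid3-\beta,\beta-1), \tag{7}
$$

$$
(2\alpha,1-2\beta\mid1,-1)\mapsto(\gamma,-\gamma\mid *,*). \tag{8}
$$

The stars stand for $2\alpha$ and $1-2\beta$ in decreasing order.

From now on we fix a language $\mathcal L$ in PSPACE.

**Lemma 6.** *From a word $\omega$ one can compute in polynomial time a program $\Pi$ and a vector $\xi\in\mathbb Z^N$ with the following properties.*

*(a) The program can be applied to $\xi$ indefinitely. All register values that occur lie in $[-4,4]$, and all added constants lie in $[-3,3]$.*

*(b) The first entry of every iterate of $\xi$ is $\pm1$. It equals $1$ for some iterate if and only if $\omega\in\mathcal L$.*

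*Proof.* Store a bit $\beta\in\{-1,1\}$ as the pair $[\beta]=(\beta,-\beta)$. Spare registers hold zero, and constants are loaded and cleared by additions. A swap negates a bit. Rules (6) and (7), with additions and a swap, turn $[\beta]$ into two copies of $[\beta]$.

Given $[\alpha]$ and $[\beta]$, apply (6) to both, add $1$ to the register holding $-2\beta$, and apply (8). Copy $[\gamma]$, and undo the steps that preceded the copying. This appends the conjunction of the two bits and changes nothing else.

We now use Bennett's method [10]. For a Boolean circuit $\Phi$, evaluate its gates into fresh registers, copy the outputs, and undo the evaluation. This maps $[\zeta]$ to $([\zeta],[\Phi(\zeta)])$. If a circuit $\Psi$ satisfies $\Psi(\Phi(\zeta))=\zeta$, the inverse of the corresponding program for $\Psi$ erases $[\zeta]$. After swaps we obtain a program $[\zeta]\mapsto[\Phi(\zeta)]$ that returns all spare registers to zero. The bounds in (a) can be read off from (6)–(8).

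Take the machine of Lemma 1 with input $\omega$. Let $\zeta$ consist of a flag, a configuration and a direction bit. The flag comes first, and equals $1$ exactly when the configuration is accepting. Let $\Phi$ move one step along the run in the indicated direction and update the flag. If that step would leave the run, $\Phi$ reverses the direction instead. Both $\Phi$ and its inverse on this orbit have circuits constructible in polynomial time, since a predecessor is found by trying the finitely many transitions. Let $\xi$ encode the initial configuration with forward direction. ∎

Since $\Pi$ is injective, the orbit of $\xi$ is periodic, with period at most $9^N$. In particular, negative iterates are defined.

**Lemma 7.** *From $\omega$ one can compute in polynomial time a graph $\mathcal M$ with integer clearances, a vertex $a_*$, a positive integer $T_0$, and the initial value of an elastic motion $P$ on $\mathcal M$, such that:*

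*(a) $\mathbf 1^TP(0)=0$, $P_{a_*}(0)\le59$, and $|P_i(\tau)|\le68+\tau$ for all $i$ and $\tau$;*

*(b) if $\omega\notin\mathcal L$, then $P_{a_*}(\tau)\le59$ for all $\tau$;*

*(c) if $\omega\in\mathcal L$, then $P_{a_*}(\tau)=61$ for some $\tau\le T_0$.*

*Proof.* Pad $\Pi$ with additions of zero so that its length $D$ is a multiple of $6$. Number the instructions $0,\dots,D-1$.

*The graph.* A *shuttle* consists of two vertices $a,\bar a$, called its *ends*. It has an amplitude $h_a=h_{\bar a}$, and its ends will move with $P_{\bar a}=-P_a$. A *contact* $\{a,b\}$ with *offset* $\kappa$ consists of the edges $a\to\bar b$ and $b\to\bar a$, with clearance $h_a+h_b+2\kappa$. If $a=b$ there is just one edge. The slack of each of these edges is

$$
h_a+h_b+2\kappa-P_a-P_b. \tag{9}
$$

(Doubling the variables to express sums as differences is a device familiar from [13].)

*Beat* $r\in\mathbb Z$ is the time $40r+20$. For every register $i$ and every layer $j\in\mathbb Z/D\mathbb Z$ we take three shuttles. Their ends are *due* at the following beats.

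| Shuttle | Amplitude | First end | Second end |
|---|---|---|---|
| hub $(i,j)$ | 20 | front: $r\equiv j \pmod 2$ | back: $r\equiv j+1 \pmod 2$ |
| link $(i,j)$ | 60 | exit: $r\equiv j \pmod 6$ | entry: $r\equiv j+3 \pmod 6$ |
| port $(i,j)$ | 60 | inner: $r\equiv j+2 \pmod 6$ | outer: $r\equiv j+5 \pmod 6$ |

The front of hub $(i,j)$ has contacts with the exit of link $(i,j)$, the inner end of port $(i,j)$, and the entry of link $(i,j+1)$. Its back has a contact with itself. The hub serves its three neighbors in turn, much like the rotating gadgets in [9].

The contacts among the outer ends in layer $j$ depend on instruction $j$.

- For an addition of $\kappa$, the outer end concerned has a contact with itself, with offset $\kappa$.
- For a swap, the two outer ends concerned have a contact.
- For an exchange, each outer end of the first pair has a contact with each outer end of the second.
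- Every remaining outer end has a contact with itself.

All offsets not specified are zero.

*The values.* Each shuttle carries an integer. At each beat, the ends that are due are paired along contacts, where an end may be paired with itself. The pairing is forced except at an exchange. There we pair the two ends carrying the smaller values of their pairs, and the two carrying the larger values. Paired ends $a,b$ with values $\alpha,\beta$ receive the new values

$$
\alpha^+=\beta+\kappa,\qquad\beta^+=\alpha+\kappa. \tag{10}
$$

Put $\lambda=13D/6$ and $\xi^{(q)}=\Pi^{\lfloor q/\lambda\rfloor}(\xi)$ for $q\in\mathbb Z$. For $0\le j\le D$, let $\xi^{(q,j)}$ be the result of applying the first $j$ instructions to $\xi^{(q)}$. For $0\le j<D$ and $r=6q+13j$, assign values to layer $j$ as follows.

- The links carry $\xi^{(q,j)}$ between beats $r-3$ and $r$, and then zero until $r+3$.
- The hubs carry $\xi^{(q,j)}$ between beats $r$ and $r+2$, then $\xi^{(q-1,j+1)}$ until $r+4$, and then zero until $r+6$.
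- The ports carry $\xi^{(q,j)}$ between beats $r+2$ and $r+5$, and then $\xi^{(q,j+1)}$ until $r+8$.

This assignment obeys (10). Indeed, the hubs trade values with their links at beat $r$ and with their ports at beat $r+2$. They trade with the next links at beat $r+4=6(q-1)+13(j+1)-3$. Instruction $j$ is executed at beat $r+5$. The last layer fits the first because $13D=6\lambda$ and $\xi^{(q,D)}=\xi^{(q+\lambda)}$.

*The motion.* Suppose that the end $a$ is due at time $t$, and that its value then changes from $\alpha$ to $\alpha^+$. Define

$$
P_a(\tau)=-P_{\bar a}(\tau)=h_a+\alpha^+-\alpha-|\tau-t-\alpha-\alpha^+|,\qquad|\tau-t|\le h_a. \tag{11}
$$

The opposite end is next due at $t+2h_a$. At $\tau=t+h_a$ both definitions give $P_a=2\alpha^+$ with slope $-1$. So (11) defines a continuous motion, whose slopes change only at the integer times $t+\alpha+\alpha^+$. If $d_a(\tau)$ is the distance from $\tau$ to the nearest due time of $a$, then

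$$
|P_a(\tau)-(h_a-d_a(\tau))|\le8. \tag{12}
$$

Consider a contact $\{a,b\}$. By (9) and (12), its slack is at least $d_a+d_b-22$. We have $d_a+d_b\ge40$ unless $|\tau-t|<20$ for a common due time $t$. Near such a time there are two cases.

If $a$ and $b$ are paired, (10) and (11) give the slack

$$
2|\tau-t-\alpha-\beta-\kappa|.
$$

It vanishes exactly when both shuttles turn, and the slopes change as an elastic motion requires.

If they are not paired, the contact belongs to an exchange. By the triangle inequality its slack is at least

$$
(\alpha-\alpha^+)+(\beta-\beta^+)+|\alpha+\alpha^+-\beta-\beta^+|=2\max(\alpha-\beta^+,\beta-\alpha^+).
$$

One of the two ends, say $a$, carries the larger value of its pair. Then $b$ receives the smaller value of that same pair. So $\alpha>\beta^+$, and the slack is positive.

Each turn of a shuttle thus belongs to exactly one tight contact, and simultaneously tight edges are vertex-disjoint. At time $0$ no contact is tight.

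To start the motion, add for every end $a$ a vertex $a^\circ$ with $P_{a^\circ}(\tau)=P_a(0)-P_a'(0)\tau$. Join $a$ and $a^\circ$ by an edge of clearance zero, directed towards the one with initial slope $+1$. Its slack equals $2\tau$ on $[0,1]$ and never decreases. This completes $\mathcal M$, and $P$ is an elastic motion on it. Computing $P(0)$ and $P'(0)$ takes a bounded number of runs of $\Pi$ and its inverse.

*The output.* Let $a_*$ be the entry of link $(1,0)$. Part (a) follows from (12) and the symmetry of the construction. At beat $6q-3$ the value of $a_*$ changes from $0$ to $\xi_1^{(q)}$, so its peak in (11) is $60+\xi_1^{(q)}$. This gives (b). Since the period of $\xi$ is at most $9^N$, it also gives (c) with $T_0=240\lambda9^N$. ∎

## V. Hardness of the convergence problem with general flow constraints

Lemma 5 controls the network only for a finite time. Afterwards the particles could signal acceptance by accident, and by Example 3.1 one such accident could destroy consensus.

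We prevent this with a weak constant force, which pulls the whole machine away from the output vertex. The displacement is negligible up to time $T_0$, but exceeds the diameter of the machine before Lemma 5 expires. The force then keeps acting until so much energy has been dissipated that the machine can never come back.

**Theorem 8.** *Let $\mathcal L$ be a language in PSPACE. From a word $\omega$ one can compute in polynomial time a network with integer intervals, written in binary, and a vertex $z$, with the following properties.*

*(i) The vector $u^-$ is a circulation. The only edge at $z$ points towards $z$ and has interval $[0,1]$. The graph without $z$ is strongly connected.*

*(ii) If $\omega\notin\mathcal L$, the trajectory of (1) from rest has $x_z\equiv0$ and $x(t)\to0$.*

*(iii) If $\omega\in\mathcal L$, then along this trajectory $x_z(t)$ converges to a value at least $1$, and all other storages converge to a common negative value.*

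*In particular, it is PSPACE-hard to decide whether the trajectory from rest reaches consensus or a clustering.*

*Proof.* We construct a system (2) and then apply Lemma 2.

*Construction.* Take $\mathcal M$, $a_*$ and $T_0$ from Lemma 7. Add three vertices $y,w,z$. The *body* consists of $y$ and the vertices of $\mathcal M$. Let $\nu$ be its size, and put

$$
Q=10^4\nu^3T_0,\quad\varepsilon=Q^{-7},\quad g=Q^{-2},\quad T_1=Q^3,\quad T_2=Q^{20},\quad\Delta=Q^{39}.
$$

The edges of $\mathcal M$ have capacity $1/\varepsilon$. We add the following edges, where $i$ ranges over the body.

| Name | Edges | Clearance | Capacity |
|---|---|---|---|
| probe | $a_*\to y$ | $60.5$ | $1$ |
| ring | a directed cycle through all body vertices | $3Q^3$ | $1/Q$ |
| tethers | $i\to w$ | $-\Delta$ | $g$ |
| balancing edges | $i\to w$ and $w\to i$ | at least $\Delta$ | $g$ |
| outlet | $y\to z$ | $0$ | $g$ |

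Start with $v=0$ and $p_y=p_w=p_z=0$. On $\mathcal M$ take the initial positions of Lemma 5, which applies with $T=T_1$.

The clearances of the two balancing edges at $i$ enter $(Bs(0))_i$ with opposite signs. Choose them in $\frac\varepsilon2\mathbb Z$, with the smaller one equal to $\Delta$, so that $(Bs(0))_i=0$. The outlet has $s(0)=0$, so $(Bs(0))_z=0$. The entry at $w$ then vanishes because $\mathbf 1^TB=0$.

Apply Lemma 2 with $M=Q^{16}$. The vectors $u^-=-Q^{30}s(0)$ and $u^+-u^-=Q^2k$ are integer and have polynomially many digits. Property (i) holds. It remains to analyze (2).

*The falling body.* Let $U$ be the sum of $S_e$ over the edges inside the body, and let $\bar p$ be the mean position of the body. Summing (4) along the ring shows that, in any configuration, every body vertex satisfies

$$
|p_i-\bar p|\le\nu(3Q^3+1)+QU. \tag{13}
$$

Initially $\bar p=0$. Also $U(0)\le\nu$, because only the initially tight edges contribute, each at most $1$.

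Let $(\hat p,\hat v)$ be the solution of (2) on the body alone. By (3) and (13), $|\hat p_i|\le4\nu Q^3$ at all times. Let $\mathcal G_0$ be the graph without $z$, and put $\phi(\tau)=g\tau^2/2+\varepsilon^2g\tau$. On $[0,T_2]$ the solution on $\mathcal G_0$ is

$$
p_i=\hat p_i-\phi,\qquad v_i=\hat v_i-g\tau,\qquad p_w=\nu\phi,\qquad v_w=\nu g\tau. \tag{14}
$$

Indeed, these functions satisfy

$$
|p_i-p_w|\le4\nu Q^3+(\nu+1)Q^{38}\le\Delta-1 .
$$

So all tethers are saturated and all balancing edges are idle, and (14) solves (2).

As long as $p_y\le0$, the solution on $\mathcal G_0$, extended by $p_z=v_z=0$, is also the solution on the full graph.

*Proof of (ii).* Let $\omega\notin\mathcal L$. We show that the solution on $\mathcal G_0$ has $p_y\le0$ at all times.

On $[0,T_1]$, Lemmas 5 and 7 show that the probe and the ring are idle. Hence $\hat p_y=0$ and $p_y=-\phi\le0$.

On $[T_1,T_2]$, (14) gives $p_y\le4\nu Q^3-Q^4/2<0$.

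Now let $\tau\ge T_2$. Since $v_w'=\nu g$ on $[0,T_2]$, (3) gives

$$
V(\tau)-V(0)\le-\varepsilon^2\nu^2g^2T_2=-\nu^2Q^2. \tag{15}
$$

For a lower bound, apply (4) to the tethers, with equality at time $0$. Conservation of $\mathbf 1^Tp$ gives $p_w=-\nu\bar p$, and we obtain

$$
V(\tau)-V(0)\ge U(\tau)-\nu+g\nu(\nu+1)\bar p(\tau).
$$

Suppose that $p_y(\tau)\ge0$. Then $\bar p(\tau)\ge-\nu(3Q^3+1)-QU(\tau)$ by (13). Since $g\nu(\nu+1)Q\le1$, it follows that

$$
V(\tau)-V(0)\ge-\nu-8\nu^3Q>-Q^2,
$$

which contradicts (15).

So the outlet is always idle, and $v_z\equiv0$. Lemma 3 on $\mathcal G_0$ gives $v\to0$.

*Proof of (iii).* Let $\omega\in\mathcal L$. By Lemmas 5 and 7 there is a first time $\tau_0\le T_0$ at which $\hat p_{a_*}=60.5$. Until then the probe, the ring and the outlet are idle, so Lemma 5 describes $(\hat p,\hat v)$ on $\mathcal M$ and (14) describes the full solution.

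The value $P_{a_*}(\tau_0)$ is within $0.01$ of $60.5$, so $\tau_0$ is within $0.01$ of $\mathbb Z+\frac12$. No edge is tight at two consecutive integer times. Hence every edge of $\mathcal M$ has $\sigma_e(\tau_0)\ge0.49$ and $s_e(\tau_0)\le-0.47$.

By Lemma 5, the velocities $\hat v_i(\tau_0)$ on $\mathcal M$ are within $0.01$ of $\pm1$. As $\tau_0$ is a first hitting time, $\hat v_{a_*}(\tau_0)=\hat p_{a_*}'(\tau_0)\ge0$. So at time $\tau_0$,

$$
|v_i|\le1.02\ \text{ on the body},\qquad v_{a_*}-v_y\ge0.99,\qquad v_y\ge-10^{-3},\qquad p_y\ge-10^{-3}.
$$

At any body vertex, the ring, tether, balancing and outlet edges have total capacity at most $10^{-3}$. On $[\tau_0,\tau_0+0.1]$, as long as the edges of $\mathcal M$ are idle, we therefore have $|v_i'|\le1.001$ and $|p_i'|\le1.2$ on the body. Their values $s_e$ then change by at most $0.24$, so they stay idle on this whole interval. On the same interval the probe has $s'\ge0.7$. It saturates within time $2\varepsilon^4$, and the integral of its force is at least $0.09$.

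The probe can never decrease $v_y$. Thus $v_y\ge-0.01$ on $[\tau_0,\tau_0+0.1]$ and $v_y\ge0.08$ on $[\tau_0+0.1,\tau_0+2]$. On $[\tau_0+1,\tau_0+2]$ it follows that $p_y\ge0.06$, whereas $p_z\le3g$. The outlet is saturated on this interval, so

$$
v_z(\tau_0+2)\ge g. \tag{16}
$$

The velocity $v_z$ is nondecreasing, and hence $p_z\to\infty$. By (3), (4) and strong connectedness, the position differences within $\mathcal G_0$ stay bounded. Since $\mathbf 1^Tp=0$, we get $p_y\to-\infty$, and the outlet is idle from some time on. After that time $v_z$ is constant, and by Lemma 3 all other velocities tend to $-v_z/(\nu+1)$. As $Mg\ge1$, this proves (iii).

The last assertion follows by taking $\mathcal L$ to be PSPACE-complete, since PSPACE is closed under complement. ∎

The interior point condition determines the limit, but it does not make the transient easy to predict.

**Corollary 9.** *For the trajectory of (1) from rest, with integer intervals written in binary, the following quantities are PSPACE-hard to approximate within additive error $1/3$:*

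*(a) the limiting storage at a given vertex, even when it is known to exist;*

*(b) the peak storage $\sup_{t\ge0}x_z(t)$ at a given vertex $z$, even when the interior point condition holds.*

*Proof.* Part (a) is immediate from Theorem 8.

For (b), let $c_{\max}$ be the largest clearance in the construction. Add edges $z\to w$ and $w\to z$, both with capacity $g$ and clearance $\Delta'=c_{\max}+2\nu\Delta$. This preserves $Bs(0)=0$. The graph is now strongly connected, so it has a strictly positive circulation. Adding a small multiple of it to $u^-$ verifies the interior point condition.

Let $\omega\notin\mathcal L$, and consider the solution found in (ii). Since $V(0)\le\nu+\nu g\Delta$, (4) gives $s_e\le2\nu\Delta$ on every edge. The balancing edges then give $|p_i-p_w|\le\Delta'$ on the body, and $\mathbf 1^Tp=0$ gives $|p_w|\le\Delta'$. The new edges are therefore always idle, and $x_z\equiv0$.

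Let $\omega\in\mathcal L$. The total capacity at each of $w$ and $z$ is at most $(3\nu+2)g$, so $|p_w|,|p_z|\le1$ on $[0,T_0+2]$. The new edges are idle on this interval, and (16) remains valid. The peak of $x_z$ is thus at least $1$. ∎

**Remark 10.** If all intervals contain zero, the trajectory from rest is constant. Theorem 8 therefore depends on intervals that exclude zero, as admitted in [1]. If the initial controller state is part of the input, hardness also holds for the uni-directional intervals of [2]. Indeed, since $Bu^-=0$, replacing $x_c$ by $x_c+u^-$ changes the intervals into $[0,u^+-u^-]$ and leaves $x(t)$ unchanged.

## VI. CONCLUSIONS

The conditions of [1] and [3] concern all trajectories of a network at once. Unless P = PSPACE, they cannot be refined into a polynomial-time test that separates consensus from clustering for a single trajectory, even the one from rest. Unless NP = PSPACE, neither outcome has polynomial-size certificates that can be checked in polynomial time, whether these are cycle covers, edge splittings, circulations or anything else.

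We have not shown that the problem belongs to PSPACE, and its exact complexity remains open. Our reduction uses exponentially large interval endpoints and gives no hardness for small ones. It would also be interesting to know whether hardness persists on a single cycle, the basic case of [1].

## References

[1] J. Wei and A. J. van der Schaft, "Stability of dynamical distribution networks with arbitrary flow constraints and unknown in/outflows," arXiv:1403.5447, 2014.

[2] J. Wei and A. J. van der Schaft, "Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows," *Systems & Control Letters*, vol. 62, 2013. arXiv:1303.4554.

[3] J. Wei and A. J. van der Schaft, "A graphic condition for the stability of dynamical distribution networks with flow constraints," arXiv:1403.5203, 2014.

[4] M. Bürger, D. Zelazo and F. Allgöwer, "Network clustering: A dynamical systems and saddle-point perspective," *IEEE Conference on Decision and Control*, pp. 7825–7830, 2011.

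[5] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Computer and System Sciences*, vol. 62, 2001.

[6] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Computation*, vol. 15, 2003.

[7] A. J. van der Schaft and B. M. Maschke, "Port-Hamiltonian systems on graphs," *SIAM J. Control and Optimization*, vol. 51, pp. 906–937, 2013.

[8] E. Fredkin and T. Toffoli, "Conservative logic," *International J. Theoretical Physics*, vol. 21, 1982.

[9] E. D. Demaine, R. A. Hearn, D. Hendrickson and J. Lynch, "PSPACE-completeness of reversible deterministic systems," arXiv:2207.07229, 2022.

[10] C. H. Bennett, "Logical reversibility of computation," *IBM J. Research and Development*, vol. 17, 1973.

[11] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Computing*, vol. 18, 1989.

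[12] K.-J. Lange, P. McKenzie and A. Tapp, "Reversible space equals deterministic space," *J. Computer and System Sciences*, vol. 60, 2000.

[13] A. Miné, "The octagon abstract domain," *Higher-Order and Symbolic Computation*, vol. 19, 2006.
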